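# Nondegeneracy Without Constraint Qualifications: Linear Polyhedral Problems, Single-Input Problems and a Polynomial Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often the maximum principle for state constrained problems can degenerate when no constraint qualification is imposed and the optimal control is only measurable. A time is called degenerate if the problem restarted there, on the optimal trajectory, has only degenerate multipliers. Suppose that the constrained variables obey linear dynamics, and that the state constraint and the compact control set are convex polyhedra. For analytic data, every local minimizer has at most countably many degenerate times. If the system matrices are also constant, a nontrivial multiplier exists from every initial time, provided its measure may have infinite mass near that time. The degenerate times are nowhere dense for $C^\infty$ linear data, and also for $C^\infty$ single-input control-affine systems with one smooth state constraint. In contrast, we construct a polynomial control-affine problem, with four inputs in a cube and a half-space as state constraint, having a minimizer for which every time is degenerate, even if infinite measures are allowed.

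**Keywords:** optimal control, maximum principle, state constraints, constraint qualifications, degeneracy, normality.

## 1. Introduction

This paper concerns the maximum principle for problems in which the state must remain in a closed set $K$. If the initial state lies on the boundary of $K$, every admissible process satisfies the principle, with a zero cost multiplier and a Dirac measure at the initial time. This is the degeneracy phenomenon. It has been known since the work of Dubovitskii and Dubovitskii [3] that a minimizer may have no other multipliers.

The usual remedy is a constraint qualification providing a velocity that points into $K$; see [1, 4, 5, 7, 8, 13] and the survey [2]. Versions for constraints of higher order are studied in [10]. Lopes, Fontes and de Pinho [11] showed that the inward pointing inequality is not needed at all instants near the initial time. Fontes and Frankowska [6] then required it only on a set of outward pointing times. This set may be arbitrarily thin, as long as it has positive measure in each neighborhood of the initial time.

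We ask what survives when the inequality is required nowhere. The initial time may then be degenerate. One may still hope that the principle becomes informative immediately afterwards, or at least at most times along the minimizer. We prove this for two classes of problems and disprove it in general.

1. Suppose that the constrained variables obey linear dynamics and that the state and control constraints are polyhedral. The degenerate times are then countable for analytic data and nowhere dense for $C^\infty$ data. For constant matrices and an analytic drift, a nontrivial multiplier always exists on $]0,1]$, with at most polynomial growth of its mass near $0$. Nothing is assumed on the order, independence or controllability of the constraints, or on the contact times.
2. For $C^\infty$ single-input control-affine systems with one smooth state constraint, the degenerate times are nowhere dense.
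3. For a polynomial control-affine system with four inputs and polyhedral constraints, all times can be degenerate. The same happens for linear systems with coefficients of any prescribed finite smoothness, and for linear autonomous systems with a curved control set.

The first result rests on Fourier–Motzkin elimination, carried out with differential operators in place of numbers. The elimination does not depend on which constraints are active, so chattering minimizers cause no difficulty. It uses Ore's common multiples [12] and a lexicographic ordering of one-sided expansions. Such orderings are familiar from linear complementarity systems [9]. The second result uses a dichotomy between smooth controls and vanishing Lie derivatives, in the spirit of Sussmann [14]. For the third, we force a component of the adjoint arc to become convex after multiplication by exponentials of arbitrarily large rate. This is incompatible with its vanishing at the final time.

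Section 2 recalls the maximum principle and defines degenerate times. The main results are stated in Section 3 and proved in Section 4.

## 2. Preliminaries

### 2.1. Notations and Definitions

We write $N_C(x)$ for the limiting normal cone to a closed set $C$, $\partial g$ for the limiting subdifferential, and $\partial_x^C f$ for the Clarke generalized Jacobian; see [15]. "Smooth" means $C^\infty$. A function is analytic on $[0,1]$ if it is real analytic on a neighborhood of this interval.

### 2.2. Maximum Principle

Consider the problem

$$
(P)\qquad
\begin{cases}
\text{Minimize } g(x(1)) \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\quad\text{a.e. } t\in[0,1],\\
x(0)=x_0,\quad x(1)\in K_1,\\
x(t)\in K\quad\text{for all } t\in[0,1].
\end{cases}
$$

Local minimizers are understood with respect to the uniform distance between trajectories. The following hypotheses, relative to a local minimizer $(\bar x,\bar u)$, are in force throughout.

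**H1:** $U\subset\mathbb R^m$ is compact and $K_1\subset\mathbb R^n$ is closed.

**H2:** $f$ is measurable in $t$. For $u\in U$ and $x$ in a tube around $\bar x$, it is bounded and Lipschitz in $(x,u)$, uniformly in $t$.

**H3:** $g$ is Lipschitz near $\bar x(1)$.

**H4:** $K=\{x: h_j(x)\le 0,\ j=1,\dots,J\}$, with smooth $h_j$.

The multipliers consist of $\lambda\ge0$, $\xi\in\mathbb R^n$, nonnegative Borel measures $\mu_j$, and an arc $q$. We put $\mu=\sum_j\mu_j$. For some measurable $D(t)\in\partial^C_xf(t,\bar x(t),\bar u(t))$, they are required to satisfy

$$q(t)=\xi+\int_t^1D(r)^Tq(r)\,dr-\sum_j\int_{[t,1]}\nabla h_j(\bar x(r))\,\mu_j(dr),\tag{1}$$

$$-\xi\in\lambda\,\partial g(\bar x(1))+N_{K_1}(\bar x(1)),\qquad h_j(\bar x(t))=0\quad\mu_j\text{-a.e.},\tag{2}$$

$$q(t)\cdot\big(f(t,\bar x(t),u)-f(t,\bar x(t),\bar u(t))\big)\le0\quad\text{for all }u\in U,\text{ a.e. }t.\tag{3}$$

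The next statement is [15, Theorem 9.3.1], applied to the constraint $\max_jh_j\le0$ and written in integral form.

**Theorem 2.1.** *Let $a\in[0,1[$ and let $C$ be closed. Suppose that $(\bar x,\bar u)$ is a local minimizer for the problem posed on $[a,1]$ with initial condition $x(a)\in C$. Then (1)–(3) hold on $[a,1]$ with finite measures, and*

$$q(a)\in N_C(\bar x(a)),\qquad \lambda+|\xi|+\mu([a,1])>0 .$$

### 2.3. Degenerate Times

Let $s\in[0,1[$. A *multiplier on $]s,1]$* is a solution of (1)–(3) on $]s,1]$ whose measures are finite on $[t,1]$ for every $t>s$. It is *finite* if $\mu(]s,1])<\infty$, and *nontrivial* if

$$\lambda+|\xi|+\mu(]s,1])>0.\tag{4}$$

The time $s$ is *degenerate* if there is no finite nontrivial multiplier on $]s,1]$. It is *strongly degenerate* if there is no nontrivial multiplier on $]s,1]$ at all.

For finite multipliers, (4) is equivalent to $\mu(]s,1])+\|q\|_{L^\infty}+\lambda>0$. Thus $s$ is nondegenerate exactly when the problem restarted at $(s,\bar x(s))$ satisfies the nondegenerate maximum principle in the sense of [6].

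**Lemma 2.2.** *If there is a nontrivial multiplier on $]s,1]$, then some interval $]s,s+\varepsilon[$ contains no degenerate time.*

*Proof.* For $s'>s$, the restriction of the multiplier to $]s',1]$ is finite. It is nontrivial for $s'$ near $s$, since $\mu(]s',1])\to\mu(]s,1])$. ∎

## 3. Nondegeneracy and Total Degeneracy

We begin with the following class of problems.

**L:** The state is $x=(y,z)\in\mathbb R^l\times\mathbb R^{n-l}$, and the dynamics are

$$\dot y=A(t)y+B(t)u+w(t),\qquad \dot z=f_2(t,y,z,u).$$

The set $U=\{u:\omega_i\cdot u\le r_i\ \text{for all } i\}$ is a compact polyhedron. The set $K=\{(y,z):c_j\cdot y\le d_j\ \text{for all } j\}$ is a polyhedron with nonempty interior.

The variable $z$ accommodates nonconvex and nonsmooth running costs and integral constraints. The data $f_2$, $g$ and $K_1$ are subject only to H1–H3.

**Theorem 3.1.** *Assume L, with smooth $A,B,w$. There is a closed nowhere dense set $\Sigma\subset[0,1]$, depending only on $A,B,w,U,K$, with the following property. For every local minimizer and every $s\in[0,1[\,\setminus\Sigma$, there is a nontrivial multiplier on $]s,1]$ such that*

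$$\int_{]s,1]}(t-s)^N\mu(dt)<\infty\quad\text{for some integer }N.$$

*If $A,B,w$ are analytic, $\Sigma$ can be taken finite. If in addition $A$ and $B$ are constant, it can be taken empty.*

**Corollary 3.2.** *Under L, the degenerate times of any local minimizer form a nowhere dense set if $A,B,w$ are smooth, and an at most countable set if they are analytic.*

*Proof.* By Lemma 2.2, every $s\in[0,1[\,\setminus\Sigma$ is the left endpoint of an open interval free of degenerate times. This gives the first claim. The intervals attached to distinct degenerate times are disjoint, which gives the second. ∎

The theorem comes from an alternative that does not involve the cost.

**Proposition 3.3.** *Under the hypotheses of Theorem 3.1, the set $\Sigma$ can be chosen so that the following holds. Let $s\in[0,1[\,\setminus\Sigma$, and let $(\bar y,\bar u)$ satisfy the linear dynamics and the state and control constraints on $[s,1]$. Then, for some $b\in\,]s,1]$, one of the following is true.*

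**(I)** *There is a polynomial control $u^\circ:[s,b]\to U$ whose trajectory $y^\circ$ from $\bar y(s)$ satisfies $d_j-c_j\cdot y^\circ(t)\ge\kappa(t-s)^N$ for all $j$, with some $\kappa>0$ and $N$.*

**(II)** *There are continuous functions $m_j\ge0$ on $[s,b]$, not all zero, with $m_j(d_j-c_j\cdot\bar y)=0$, such that the solution of*

$$\dot q=-A^Tq+\sum_jm_jc_j,\qquad q(b)=0$$

*satisfies $q(t)\cdot B(t)(u-\bar u(t))\le0$ for all $u\in U$ and a.e. $t\in[s,b]$.*

**Remark 3.4.** Under L, the measures cannot cancel one another. If $\sum_jc_j\mu_j=0$ on a set of times, take the scalar product with $y_*-\bar y(t)$, where $y_*$ satisfies all the state constraints strictly. This gives $\mu=0$ on that set. Hence, when $\bar x(1)\in\operatorname{int}K_1$, condition (4) implies that $\lambda>0$ or that $q\neq0$ on a set of positive measure.

Infinite measures cannot be avoided in Theorem 3.1, even for constant matrices.

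**Example 3.5.** Minimize $z(1)$ subject to

$$\dot y_1=y_2,\quad \dot y_2=u,\quad \dot z=(1-\sqrt t)^2u,\quad |u|\le1,\quad y_1\ge0,$$

with zero initial state and free endpoint. Two integrations by parts give $z(1)=\frac12\int_0^1t^{-3/2}y_1\,dt$, so the zero process is optimal. Conditions (1)–(3) force $q_2=\lambda(1-\sqrt t)^2$ and $\mu([t,1])=\lambda(t^{-1/2}-1)$. Thus $0$ is degenerate, but not strongly degenerate.

We turn to nonlinear dynamics.

**Theorem 3.6.** *Let $f=f_0(t,x)+uf_1(t,x)$, $U=[-1,1]$ and $K=\{h\le0\}$, where $f_0,f_1,h$ are smooth and $\nabla h\ne0$ on $\{h=0\}$. Then the degenerate times of any local minimizer form a nowhere dense set.*

The remaining results set limits to these theorems. The first shows that the polyhedron $U$ in L cannot be replaced by a convex semialgebraic set.

**Proposition 3.7.** *Consider the problem of minimizing $-x_2(1)$, with free endpoint, subject to*

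$$\dot x_1=x_2-S_{11},\quad \dot x_2=x_3+2S_{12},\quad \dot x_3=-S_{22},\quad x(0)=0,\quad x_1\ge0.\tag{5}$$

*The control $S$ ranges over the positive semidefinite symmetric $2\times2$ matrices of trace at most one. The zero process is optimal, and every $s\in[0,1[$ is strongly degenerate.*

The second shows that polyhedral constraints do not help when the dynamics are nonlinear.

**Theorem 3.8.** *For every integer $k\ge0$ there is a problem (P) with the following properties.*

* *$f$ is autonomous, polynomial and affine in the control.*
* *$U=[0,1]^4$, $K$ is a half-space, $K_1=\mathbb R^n$, and $g$ is linear.*
* *There is a global minimizer, with control of class $C^k$, for which every $s\in[0,1[$ is strongly degenerate.*

The minimizer in this polynomial problem is not unique. It is unique in the following two variants.

**Corollary 3.9.** *In each of the following classes there is a problem with a unique minimizer, for which every $s\in[0,1[$ is strongly degenerate:*

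*(i) problems satisfying L, with $A,B$ of class $C^k$ for any prescribed finite $k$ and $w=0$;*

*(ii) smooth autonomous control-affine problems with $U=[0,1]^4$ and $K$ a half-space.*

## 4. Proofs of the Main Results

### 4.1. Proof of Proposition 3.3

For a time $s$, put $e_k=(t-s)_+^k/k!$ for $k\ge0$, with $e_0$ the Heaviside function, and put $e_{-1-k}=\delta_s^{(k)}$. Write $\partial=d/dt$. We regard the dynamics and the constraints as a system of inequalities in the unknown $W=(y,u)$:

$$
\begin{aligned}
\pm\big(\partial y-Ay-Bu-we_0-\bar y(s)e_{-1}\big)&\ge0\quad\text{(componentwise)},\\
r_ie_0-\omega_i\cdot u&\ge0,\\
d_je_0-c_j\cdot y&>0 .
\end{aligned}\tag{6}
$$

The ordering is defined in Step 2. Enumerate the left sides as

$$\ell_i(W)=\sum_kL_{ik}W_k+\beta_i .$$

The differential operators $L_{ik}$ do not depend on $s$ or $\bar y(s)$.

**Step 1. Elimination and the set $\Sigma$.** First let the data be analytic. We work with scalar differential operators whose coefficients are meromorphic near $[0,1]$.

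Any two nonzero operators $L_1,L_2$, of orders $n_1,n_2$, have a nonzero common left multiple. Indeed, the $n_1+n_2+2$ operators $\partial^iL_1$ $(i\le n_2)$ and $\partial^iL_2$ $(i\le n_1)$ have order at most $n_1+n_2$. They are therefore linearly dependent over the coefficient field. By iteration, any finite family of nonzero operators has a nonzero common left multiple.

A *row* is a tuple $Y=(Y_i)$ of operators. It represents the expression $Y\ell=\sum_iY_i\ell_i$. Let $\mathcal Y_0$ be the list of unit rows. Given $\mathcal Y_{k-1}$, let $L_Y$ be the operator acting on $W_k$ in $Y\ell$. For the rows with $L_Y\ne0$, choose nonzero operators $M_Y$ such that $M_YL_Y$ is the same operator $L$ for all of them. Define $\mathcal Y_k$ to consist of the rows with $L_Y=0$, together with all rows

$$M_YY-M_{Y'}Y',\qquad L_Y\neq0,\ L_{Y'}\ne0.\tag{7}$$

Every row of the final list $\mathcal Y_{l+m}$ satisfies

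$$\sum_iY_iL_{ik}=0\quad\text{for all }k.\tag{8}$$

Finitely many nonzero operators occur in this construction. Let $\Sigma$ consist of the poles of their coefficients and the zeros of their leading coefficients in $[0,1]$. It is finite. If $A,B$ are constant, all operators can be taken in the commutative ring $\mathbb R[\partial]$, and $\Sigma$ is empty.

For a final row and $s\notin\Sigma$, the distribution $G_Y=\sum_iY_i\beta_i$ has, near $s$, the form

$$G_Y=\gamma_Y(t)e_0+\text{a finite combination of the }e_k,\ k<0.$$

The function $\gamma_Y$ does not depend on $s$ or $\bar y(s)$. By analyticity,

$$\text{if the Taylor series of }\gamma_Y\text{ at }s\text{ vanishes, then }\gamma_Y=0\text{ near }s.\tag{9}$$

Now let the data be smooth. Every open interval has an open subinterval on which a given smooth matrix has constant rank. In particular, it has one on which a given smooth function is identically zero or nowhere zero. After finitely many such reductions, the construction above can be performed with smooth coefficients. We can also arrange that all leading coefficients of nonzero operators are nowhere zero, and that each $\gamma_Y$ is identically zero or nowhere zero. Let $\Sigma$ be the complement of the union of the open intervals on which this is possible. It is closed and nowhere dense, and (9) holds outside it.

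**Step 2. The ordering.** Fix $s\notin\Sigma$. Let $E$ be the space of formal series $\sum_{k\ge k_0}\alpha_ke_k$, with $k_0\in\mathbb Z$ arbitrary. Call a series positive if its first nonzero coefficient is positive. This total order is dense and has no endpoints.

Differential operators act on $E$ through the Taylor series of their coefficients and the rules

$$\partial e_k=e_{k-1},\qquad (t-s)e_k=(k+1)e_{k+1}.$$

An operator with leading term $a(t)\partial^r$ sends $e_k$ to $a(s)e_{k-r}$ plus terms of higher index. If $a(s)\ne0$, it is therefore a bijection of $E$. If $a(s)>0$, we call the operator *positive*; it then preserves the order. Sums and products of positive operators are positive.

Define sublists $\mathcal Y_k^s\subset\mathcal Y_k$ by the recursion of Step 1, starting from $\mathcal Y_0$, but keep (7) only when $M_Y$ and $-M_{Y'}$ are positive. Every entry of a row in these sublists is zero or positive. Call a row *strict* if it has a nonzero entry for some state constraint. Attach to each row the inequality $Y\ell\ge0$, or $Y\ell>0$ if the row is strict.

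At stage $k$, the inequality attached to a row with $L_Y\neq0$ is a lower bound on $LW_k$ if $M_Y$ is positive. It is an upper bound if $-M_Y$ is positive. Since $L$ is bijective, a suitable $W_k\in E$ exists exactly when each lower bound is compatible with each upper bound. These compatibility conditions are the inequalities attached to the retained rows (7).

Consequently, either (6) has a solution in $E^{l+m}$, or some $Y\in\mathcal Y^s_{l+m}$ satisfies

$$G_Y<0\text{ in }E,\qquad\text{or}\qquad G_Y=0\text{ in }E\text{ and }Y\text{ is strict}.\tag{10}$$

**Step 3. A formal solution gives (I).** Let $(y,u)$ solve (6). Suppose that the first nonzero coefficient $v\in\mathbb R^m$ of $u$ has negative index. Then $\omega_i\cdot v\le0$ for all $i$, which contradicts the boundedness of $U$. So $u$ is a formal power series.

If the first nonzero coefficient of $y$ had index $k<0$, the term of index $k-1$ in $\partial y$ could not be cancelled. Hence $y$ is the formal power series solution of the dynamics, with $y(s)=\bar y(s)$.

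Let $N$ be at least the index of the first nonzero coefficient of every series $d_je_0-c_j\cdot y$. Let $u^\circ$ be the truncation of $u$ at degree $N$. Each polynomial $r_i-\omega_i\cdot u^\circ$ is zero or has a positive first coefficient, so $u^\circ(t)\in U$ for $t\geq s$ near $s$. The corresponding trajectory has the same Taylor coefficients as $y$ up to degree $N$. This proves (I).

**Step 4. A row satisfying (10) gives (II).** Extend $(\bar y,\bar u)$ by zero to the left of $s$, and put $\sigma_i=\ell_i(\bar y,\bar u)$ in the sense of distributions. For the dynamics, $\sigma_i=0$. For the constraints, $\sigma_i$ is a bounded nonnegative function. By (8), $\sum_iY_i\sigma_i=G_Y$ near $s$.

Let $\varphi(t)=(b-t)_+^N/N!$ with $N$ large, and put $m_i=Y_i^*\varphi$, where the star denotes the formal adjoint. If $Y_i$ has leading term $a(t)\partial^r$, then

$$m_i(t)=\frac{(b-t)^{N-r}}{(N-r)!}\big(a(t)+O(b-t)\big).$$

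For $b$ near $s$, therefore, $m_i>0$ on $[s,b[$ whenever $Y_i\ne0$, and $m_i(b)=0$. It follows that

$$\langle G_Y,\varphi\rangle=\sum_i\int_s^b\sigma_im_i\,dt\ge0 .\tag{11}$$

On the other hand, $\langle e_k,\varphi\rangle=(b-s)^{N+k+1}/(N+k+1)!$. If $G_Y<0$ in $E$, the left side of (11) would be negative for $b$ near $s$. Hence $G_Y=0$ in $E$ and $Y$ is strict. By (9), $G_Y$ vanishes as a distribution near $s$. Then (11) gives $\sigma_im_i=0$ a.e., for all $i$.

Taking adjoints in (8) gives $\sum_iL_{ik}^*m_i=0$. Write $m^\pm\in\mathbb R^l$ for the functions attached to the dynamics, $\tilde m_i$ for those attached to $U$, and $m_j$ for those attached to $K$. With $q=m^--m^+$, these identities read

$$\dot q=-A^Tq+\sum_jm_jc_j,\qquad B^Tq=\sum_i\tilde m_i\omega_i .$$

Since $\tilde m_i(r_i-\omega_i\cdot\bar u)=0$ a.e., we have, for $u\in U$,

$$q\cdot B(u-\bar u)=\sum_i\tilde m_i(\omega_i\cdot u-r_i)\le0.$$

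Finally, $q(b)=0$, and some $m_j$ is nonzero because $Y$ is strict. ∎

### 4.2. Proof of Theorem 3.1

In case (II), take $\lambda=0$, $\xi=0$, $\mu_j=m_j\,dt$ and the adjoint arc $(q,0)$, all extended by zero after $b$. This is a finite nontrivial multiplier. Case (I) is covered by the next lemma.

Its proof restricts the controls on a short initial interval so that the state constraint holds there automatically. A related device is used in [4, 5].

**Lemma 4.1.** *Assume L. Let $u^\circ:[s,b]\to U$ be a control whose trajectory $y^\circ$ from $\bar y(s)$ satisfies*

$$\sigma^\circ(t):=\min_j(d_j-c_j\cdot y^\circ(t))>0\quad\text{on }]s,b].$$

*Then there is a nontrivial multiplier on $]s,1]$ with $\int_{]s,b]}\sigma^\circ\,d\mu<\infty$. If $b=1$ and $\bar x(1)\in\operatorname{int}K_1$, it can be taken with $\lambda=1$.*

*Proof.* Put $e=y^\circ-\bar y$. Let $x_\alpha=(\bar y+\alpha e,z_\alpha)$ be the trajectory on $[s,b]$ from $\bar x(s)$ with control $\bar u+\alpha(u^\circ-\bar u)$. For $0\le\alpha\le\alpha_0$, with $\alpha_0$ small, it is close to $\bar x$. It lies in $K$ by convexity. By Gronwall's lemma, $z_\alpha(t)$ is Lipschitz in $\alpha$, with a constant $C_0$ independent of $t$.

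Fix $a\in\,]s,b[$. By concatenation, $(\bar x,\bar u)$ is a local minimizer on $[a,1]$ for the initial set $\{x_\alpha(a):0\le\alpha\le\alpha_0\}$. Apply Theorem 2.1 and write $q=(q^y,q^z)$. We claim that

$$q^y(a)\cdot e(a)\le C_0|q^z(a)|.\tag{12}$$

This is clear if $e(a)=0$. Otherwise $\alpha\mapsto x_\alpha(a)$ is bi-Lipschitz. Increasing $\alpha$ shows that every regular normal at a point with $\alpha<\alpha_0$ satisfies this inequality. It passes to limiting normals at $\bar x(a)$.

Put $\rho=\lambda+|\xi|+\mu(]b,1])$. Below, $C$ denotes constants independent of $a$. The matrix in (1) has the form

$$D=\begin{pmatrix}A&0\\D_{21}&D_{22}\end{pmatrix}.$$

Gronwall's lemma therefore gives $\|q^z\|_{L^\infty}+|q(b+)|\le C\rho$, where $q(1+):=\xi$. Integration by parts yields

$$
\begin{aligned}
q^y(b+)\cdot e(b)-q^y(a)\cdot e(a)
={}&\int_a^b\big(q^y\cdot B(u^\circ-\bar u)-q^z\cdot D_{21}e\big)\,dt\\
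&+\sum_j\int_{[a,b]}c_j\cdot e\,d\mu_j .
\end{aligned}
$$

By (3), $q^y\cdot B(u^\circ-\bar u)\le C|q^z|$ a.e. By (2), $c_j\cdot e\le-\sigma^\circ$ $\mu_j$-a.e. Together with (12), these give

$$\int_{[a,b]}\sigma^\circ\,d\mu\le C\rho.\tag{13}$$

In particular $\rho>0$, since otherwise all multipliers would vanish. Normalize $\rho=1$.

Now let $a\downarrow s$. By (13) and (1), on each $[t,1]$ with $t>s$ the measures are bounded, and the arcs $q$ are bounded in supremum and in variation. Along a diagonal subsequence:

* $\lambda$ and $\xi$ converge;
* the $\mu_j$ converge against continuous functions that vanish near $s$;
* $D$ converges weakly* in $L^\infty$;
* $q$ converges pointwise, by Helly's theorem.

The sets $\partial_x^Cf$ are compact and convex, and $\partial g(\bar x(1))$ is compact. So (1)–(3) pass to the limit, after redefining $q$ on a countable set. The limit satisfies $\lambda+|\xi|+\mu([b,1])\ge1$, and (13) gives the stated integrability.

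If $b=1$, then $\lambda+|\xi|=1$ in the limit. If also $\bar x(1)\in\operatorname{int}K_1$, then $|\xi|\le C\lambda$, and hence $\lambda>0$. ∎

### 4.3. Proof of Theorem 3.6

By Lemma 2.2, it suffices to find a nondegenerate time in any open interval $I\subset[0,1]$. If $h(\bar x(a))<0$ for some $a\in I$, Theorem 2.1 shows that $a$ is nondegenerate. So assume that $h(\bar x)=0$ on $I$.

Let $\Phi(t,r)$ be the transition matrix of $A(t)=\partial_xf(t,\bar x(t),\bar u(t))$, and put

$$k(t,r)=\nabla h(\bar x(t))\cdot\Phi(t,r)f_1(r,\bar x(r)).$$

We use two observations.

**(a)** Let $a<b$ lie in $I$. Suppose that $k(b,r)(u-\bar u(r))\ge0$ for all $u\in U$ and a.e. $r\in\,]a,b[$. Then $a$ is nondegenerate. Indeed, take $\lambda=0$, $\xi=0$ and $\mu=\delta_b$, with $q(r)=-\Phi(b,r)^T\nabla h(\bar x(b))$ for $r\le b$ and $q=0$ afterwards.

**(b)** Let $\mathcal C$ be a family of locally Lipschitz functions $c:I\to\mathbb R^n$ containing $\nabla h(\bar x)$. Let $\Lambda(t)$ be the span of their values. Suppose that each $c\in\mathcal C$ satisfies

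$$c\cdot f_1(t,\bar x)=0,\qquad \dot c+A^Tc\in\Lambda(t)\quad\text{a.e.}$$

Then $k=0$ on $I'\times I'$ for some subinterval $I'$, so (a) applies.

To see this, take $I'$ around a point where $\dim\Lambda$ is maximal. Finitely many members of $\mathcal C$ form a basis of $\Lambda(t)$ on $I'$. Their matrix $V$ satisfies $\dot V+A^TV=V\Gamma$ with $\Gamma$ bounded. If $\dot\theta=-\Gamma\theta$, then $V\theta$ solves $\dot q=-A^Tq$. Hence $\Phi(t,r)^T\Lambda(t)=\Lambda(r)$, and $\Lambda(r)$ is orthogonal to $f_1(r,\bar x(r))$.

*Case 1: on no subinterval of $I$ is $\bar u$ a.e. equal to a smooth function.* Let $X_0=\partial_t+f_0\cdot\nabla_x$ and $X_1=f_1\cdot\nabla_x$. Suppose that a smooth function $\phi$ vanishes along $(t,\bar x(t))$, $t\in I$. Then $X_0\phi+\bar uX_1\phi=0$ a.e. along this curve.

If $X_1\phi\ne0$ at some point of the curve, then $\bar u=-X_0\phi/X_1\phi$ nearby. The trajectory would solve a smooth differential equation there, and $\bar u$ would be smooth. So $X_1\phi$ and $X_0\phi$ both vanish along the curve.

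By induction, every iterated derivative $\phi$ of $h$ along $X_0,X_1$ vanishes along the curve. The functions $c(t)=\nabla_x\phi(t,\bar x(t))$ satisfy

$$c\cdot f_1=X_1\phi=0,\qquad \dot c+A^Tc=\nabla_xX_0\phi+\bar u\,\nabla_xX_1\phi.$$

Thus (b) applies.

*Case 2: $\bar u$ is smooth on a subinterval.* Shrinking $I$, assume that $\bar u$ is smooth on $I$ and that $\bar u\equiv1$, $\bar u\equiv-1$, or $|\bar u|<1$. Put $c_0=\nabla h(\bar x)$ and $c_{j+1}=\dot c_j+A^Tc_j$. Then $\partial_t^jk(t,r)|_{r=t}=c_j\cdot f_1$.

If all these functions vanish on $I$, (b) applies. Otherwise let $j$ be the first index for which one does not vanish identically. After shrinking $I$ again, there are $\varepsilon\in\{-1,1\}$ and $\kappa>0$ such that

$$\varepsilon k(t,r)\ge\kappa(t-r)^j\quad\text{for }r\le t\text{ in }I.$$

If $\bar u\equiv-\varepsilon$, (a) applies. Otherwise fix $s<a$ in $I$. The controls $\bar u-\alpha\varepsilon(t-s)^j$ take values in $U$ on $[s,a]$ for small $\alpha\ge0$. By Gronwall's lemma, their trajectories from $\bar x(s)$ satisfy

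$$x_\alpha(t)=\bar x(t)+\alpha e(t)+O\big(\alpha^2(t-s)^{2j+2}\big),\qquad e(t)=O\big((t-s)^{j+1}\big),$$

where $e$ solves the variational equation. Moreover, for some $\kappa'>0$,

$$\nabla h(\bar x(t))\cdot e(t)=-\varepsilon\int_s^tk(t,r)(r-s)^j\,dr\le-\kappa'(t-s)^{2j+1}.$$

So $x_\alpha$ stays in $K$ on $[s,a]$ for small $\alpha\geq 0$.

Apply Theorem 2.1 on $[a,1]$, with the short $C^1$ arc $\alpha\mapsto x_\alpha(a)$ as initial set. Transversality gives $q(a)\cdot e(a)\le0$. If the multiplier were trivial on $]a,1]$, we would have $\mu(\{a\})>0$ and $q(a)=-\mu(\{a\})\nabla h(\bar x(a))$. This gives $q(a)\cdot e(a)>0$, a contradiction. ∎

### 4.4. Proof of Proposition 3.7

We first prove a fact that will be used again.

**Lemma 4.2.** *If $S(\cdot)$ is bounded, measurable and positive semidefinite, and (5) holds on $[0,1]$, then $S=0$ a.e. and $x=0$.*

*Proof.* For $\sigma>0$, differentiate $e^{-\sigma t}(\sigma^2x_1+\sigma x_2+x_3)$ and integrate over $[0,1]$. Using $x_1\ge0$, we obtain

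$$\int_0^1e^{\sigma(1-t)}\big(\sigma^2S_{11}-2\sigma S_{12}+S_{22}\big)\,dt\le-\sigma x_2(1)-x_3(1).$$

The integrand is nonnegative. So for each $T<1$ the polynomial

$$\sigma\mapsto\int_0^T(\sigma^2S_{11}-2\sigma S_{12}+S_{22})\,dt$$

tends to zero as $\sigma\to\infty$. All its coefficients therefore vanish. ∎

The zero process is thus optimal. For a multiplier on $]s,1]$, conditions (1) and (2) give

$$q_1(t)=\mu([t,1]),\qquad q_2(t)=\lambda+\int_t^1q_1,\qquad q_3(t)=\int_t^1q_2 .\tag{14}$$

In (3), take $S$ proportional to $(1,\sigma)(1,\sigma)^T$. This gives $q_1-2\sigma q_2+\sigma^2q_3\ge0$ a.e., which says that $e^{\sigma t}q_3(t)$ is convex. This function is nonnegative and vanishes at $1$, so it is nonincreasing. Letting $\sigma\to\infty$ gives $q_3=0$ on $]s,1]$. By (14), $\lambda=0$ and $\mu=0$. Then $\xi=0$ by (2). ∎

### 4.5. Proof of Theorem 3.8 and Corollary 3.9

We generate the matrix $S$ in (5) by a polynomial control-affine system. We then choose the reference control so that (3) reproduces the convexity argument above, up to negligible errors.

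**Step 1. The problem.** Put $p=k+2$. The controls are $(u_1,u_2,v_1,v_2)\in[0,1]^4$, and all states start at zero. The first states satisfy

$$\dot\tau=1,\qquad \dot y_{ij}=\tau^ju_i\qquad(i=1,2;\ j=0,\dots,p).$$

For $0\le r\le t\le1$, put $W_{t,r}(\rho)=(t-\rho)^p(\rho-r)^p$ and

$$a_i(t,r)=(-1)^p\int_r^tW_{t,r}^{(p)}(\rho)\,u_i(\rho)\,d\rho,\qquad b(t,r)=\int_r^tW_{t,r}(\rho)\,d\rho=c_p(t-r)^{2p+1},$$

where $c_p>0$. Let $\eta_i=(a_i,b)^T$.

The function $W_{t,r}^{(p)}(\rho)$ is a polynomial in $(t,r,\rho)$, of degree $p$ in $\rho$. Hence $a_i(t,r)$ is a fixed polynomial in $t$, $r$, $y_i(t)$ and $y_i(r)$, where $y_i=(y_{ij})_j$. Separating monomials, we find a polynomial matrix $\mathcal E$ and a polynomial vector $\mathcal P$, independent of the controls, such that

$$\eta_i(t,r)=\mathcal E(t,y_i(t))\,\mathcal P(r,y_i(r)).$$

Add two matrix states with

$$\dot Z_i=v_i\,\mathcal P(\tau,y_i)\mathcal P(\tau,y_i)^T.$$

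Finally, add the states $x_1,x_2,x_3$ and the constraint in (5), with

$$S=\sum_{i=1}^2\mathcal E(\tau,y_i)\,Z_i\,\mathcal E(\tau,y_i)^T .$$

The cost is $-x_2(1)$. This problem has the required form.

Along any trajectory,

$$S(t)=\sum_i\int_0^t\eta_i(t,r)\eta_i(t,r)^Tv_i(r)\,dr$$

is positive semidefinite. By Lemma 4.2, every admissible process has $S=0$ and zero cost. Since $S_{22}=0$, it also has $v_1=v_2=0$ a.e. Conversely, every control $(u_1,u_2,0,0)$ is admissible, and hence globally optimal.

**Step 2. The reference control.** Define negative integer powers of $3$ by

$$\theta_1=\tfrac13,\qquad \delta_m=\theta_m^{4p+7},\qquad \theta_{m+1}=\delta_m^2 .$$

Let $G_{1,m}=\delta_m\mathbb Z$ and $G_{2,m}=\delta_m(\mathbb Z+\frac12)$. Both sequences of grids increase with $m$, because $\delta_{m-1}/\delta_m$ is an odd integer. Put

$$\nu_i=\sum_{m\ge1}\theta_m\delta_m\sum_{\rho\in G_{i,m}\cap[0,1[}\operatorname{Dirac}_\rho,\qquad \bar u_i(t)=\int\frac{(t-\rho)_+^{p-1}}{(p-1)!}\,\nu_i(d\rho),\qquad \bar v_i=0 .$$

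The $m$-th term of $\nu_i$ has mass $\theta_m$, so $\nu_i$ has mass less than one. Thus $\bar u_i$ is of class $C^k$ and takes values in $[0,1]$. From now on, $a_i$ refers to this control. Integrating by parts $p$ times gives

$$a_i(t,r)=\int_{]r,t[}W_{t,r}\,d\nu_i .$$

In particular, $0\le a_i\le1$ and $0\le b\le1$.

For $m\ge2$, put $\ell_m=\delta_{m-1}/2=\sqrt{\theta_m}/2$. We claim that for every $r\in[0,1[$ there is $i\in\{1,2\}$ such that

$$|a_i(t,r)-\theta_mb(t,r)|\le2\delta_m\qquad\text{for }r\le t\le\min(1,r+\ell_m).\tag{15}$$

Indeed, $]r,r+\ell_m[$ contains at most one point of $\ell_m\mathbb Z$, so it misses one of the two grids $G_{i,m-1}$. For this $i$, the terms of $\nu_i$ with index less than $m$ contribute nothing.

The $m$-th term is $\theta_m$ times a Riemann sum for $b(t,r)$. The function $W_{t,r}$, extended by zero outside $[r,t]$, has variation at most $2$. So this term differs from $\theta_mb(t,r)$ by at most $2\theta_m\delta_m$. The later terms have total mass at most $2\delta_m^2$. This proves (15).

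**Step 3. The maximum condition.** Take a multiplier on $]s,1]$. The components of $q$ associated with $x_1,x_2,x_3$ again satisfy (14). Put

$$\mathcal N=\begin{pmatrix}q_1&-q_2\\-q_2&q_3\end{pmatrix}.$$

By (1), the component associated with $Z_i$ is

$$q_{Z_i}(r)=-\int_r^1\mathcal E(t,\bar y_i(t))^T\mathcal N(t)\,\mathcal E(t,\bar y_i(t))\,dt .$$

Condition (3) for $v_i$ states that $\mathcal P^Tq_{Z_i}\mathcal P\le0$. In other words,

$$\int_r^1\big(q_1a_i^2-2q_2a_ib+q_3b^2\big)\,dt\ge0,\qquad i=1,2,\tag{16}$$

where $a_i$ and $b$ are evaluated at $(t,r)$. By continuity, (16) holds for every $r\in\,]s,1[$.

Define

$$R(r)=\int_r^1b(t,r)^2q_3(t)\,dt .$$

It is nonnegative and of class $C^2$, and $R(1)=0$. By (14),

$$R'(r)=-\int_r^1b^2q_2\,dt\le0,\qquad R''(r)=\lambda\, b(1,r)^2+\int_r^1b^2q_1\,dt .$$

Fix $m\geq 2$, and write $\theta,\delta,\ell$ for $\theta_m,\delta_m,\ell_m$. Extend $q_2$ by zero for $t>1$. Replacing $a_i$ by $\theta b$ changes the integrand of (16) by at most $2|a_i-\theta b|(q_1+q_2)$. Also $\int_t^1(q_1+q_2)\le2q_2(t)$.

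Choose $i$ as in (15), and use $|a_i-\theta b|\le1$ for $t>r+\ell$. We obtain

$$\theta^2R''(r)+2\theta R'(r)+R(r)\ge-8\delta\,q_2(r)-4q_2(r+\ell),\qquad s<r<1.\tag{17}$$

**Step 4. The multiplier vanishes.** Fix $s<s_0<s_1<1$, and take $m$ so large that $\theta<s_1-s_0$. Put

$$F(r)=e^{r/\theta}R(r),\qquad F_*=\max_{[s_0,1]}F .$$

Since $q_2$ is nonincreasing, $q_3(\rho)\ge(t-\rho)q_2(t)$ for $s<\rho\le t\le1$. Integrating over $[t-\theta,t]$ in the definition of $R$ gives

$$R(t-\theta)\ge c\,\theta^{4p+4}q_2(t),\qquad s_1\le t\le1,$$

with $c>0$ depending only on $p$. Therefore, with $C$ depending only on $p$,

$$q_2(t)\le C\theta^{-4p-4}e^{-t/\theta}F_*\qquad\text{for all }t\ge s_1 .$$

The left side of (17) equals $\theta^2e^{-r/\theta}F''(r)$. Hence $F''\ge-\varepsilon_mF_*$ on $[s_1,1[$, where

$$\varepsilon_m=8C\,\theta^{-4p-6}\big(\delta+e^{-\ell/\theta}\big)=8C\Big(\theta_m+\theta_m^{-4p-6}e^{-1/(2\sqrt{\theta_m})}\Big)\longrightarrow0 .$$

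So $F(r)+\varepsilon_mF_*r^2/2$ is convex on $[s_1,1]$. As $F(1)=0$, we get $F\le F(s_1)+\varepsilon_mF_*$ on this interval. On $[s_0,s_1]$ we have $F\le e^{s_1/\theta}R(s_0)$, because $R$ is nonincreasing. Consequently

$$F_*\le e^{s_1/\theta}R(s_0)+\varepsilon_mF_* .$$

For large $m$ and $t>s_1$, this gives

$$R(t)\le2e^{-(t-s_1)/\theta_m}R(s_0).$$

Let $m\to\infty$. Since $s_0$ and $s_1$ can be taken arbitrarily close to $s$, we find $R=0$ on $]s,1]$. Thus $q_3=0$. By (14) and (2), $\lambda=0$, $\mu=0$ and $\xi=0$. Theorem 3.8 is proved. ∎

*Proof of Corollary 3.9.* For (i), fix $u_i=\bar u_i$ and regard $\tau=t$ and $\bar y_i(t)$ as coefficients. The system for $(Z_1,Z_2,x_1,x_2,x_3)$ is then linear, with $C^k$ coefficients and controls $(v_1,v_2)\in[0,1]^2$. Its only admissible process is zero. Steps 3 and 4 apply unchanged.

For (ii), choose a smooth $\Psi\ge0$ whose zero set is the compact curve $\{(t,\bar y_1(t),\bar y_2(t)):0\le t\le1\}$. Add a state with $\dot z=\Psi(\tau,y_1,y_2)$ and $z(0)=0$, and minimize $z(1)-x_2(1)$. The reference process becomes the unique minimizer. Relations (14) and (16) are unchanged, so every multiplier is again trivial. ∎

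## 5. Conclusions

For linear dynamics with analytic data and polyhedral constraints, the maximum principle is nondegenerate at all but countably many times, without any constraint qualification. With constant matrices, degeneracy disappears altogether once the measure may have infinite mass near the initial time. The multiplier obtained may be abnormal. It can be taken normal when the endpoint constraint is inactive and some trajectory from the initial state stays in the interior of $K$ at all later times.

For smooth linear polyhedral problems, and for smooth single-input control-affine problems with one smooth constraint, degeneracy is confined to a nowhere dense set of times. No such statement holds for polynomial control-affine systems in general. For these, some hypothesis, such as that of [6], is needed to obtain even one nondegenerate time.

Two questions remain open. We do not know whether the finite set $\Sigma$ can be removed from Theorem 3.1 for analytic time-dependent matrices. Nor do we know whether Theorem 3.6 holds with two or three inputs.
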